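# EXISTENCE AND WELLPOSEDNESS IN QUADRATIC MINIMIZATION ON FINITELY MANY ELLIPSOIDS: CRITERIA FOR GENERIC DATA AND FOR ALL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the least squares problem on the intersection of any finite number of centred, possibly unbounded, ellipsoids in a real Hilbert space. The operators are fixed, and the data are the right-hand side and the equivalent Hilbert norms in which the constraints are measured. We characterize, in terms of ranges and kernels, the operators for which the problem is solvable for all data, and those for which it is Tikhonov wellposed for all data. For an individual problem we give conditions which are necessary and sufficient outside a set of data of the first category. For such data a solution exists exactly when one operator has closed range, and then either the functional grows quadratically or some minimizing sequence moves infinitely far from the solution set.

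**Keywords:** Quadratic functional, ellipsoids, normal solvability, wellposedness, generic property.

## 1. INTRODUCTION

Let $H,F,G_1,\dots,G_m$ be real Hilbert spaces, and let $A:H\to F$ and $B_j:H\to G_j$, $j\in M=\{1,\dots,m\}$, be bounded linear operators. A *weight* on $G_j$ is a bounded, positive, boundedly invertible self-adjoint operator $W_j$. It defines the equivalent norm $|y|_j=\langle W_jy,y\rangle^{1/2}$. Our subject is the problem

$$J(u)=\|Au-f\|^2\to\inf,\quad u\in U=\{u\in H:\ |B_ju|_j\le1,\ j\in M\}. \tag{1}$$

Its infimum is denoted by $J_*$ and its solution set by $U_*$. Scalar weights give the usual constraints $\|B_ju\|\le r_j$.

The operators $A,B_j$ are fixed throughout, and $\theta=(f,W_1,\dots,W_m)$ are the *data*. With the operator norm on the weights, the data form an open subset $\Theta$ of a Banach space. A change of data affects no kernel and no range.

An example, taken from [6], is the steering of the system

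$$y'(\tau)=Ey(\tau)+Du(\tau),\quad 0<\tau<1,\quad y(0)=0\in\mathbb R^n, \tag{2}$$

as close as possible to a given terminal state, under bounds on the $L_2$ norms of the control and of the trajectory.

In finite dimensions, problem (1) is always solvable [10] and has a Hölder error bound [11]. In Hilbert space both properties may fail. Minimization on a half-space, on one ellipsoid and on a polyhedron was studied in [7] and [8]. For two ellipsoids, Jaćimović and Krnić [6] proved that a solution exists if the subspaces $A(H)$, $B_1(\operatorname{Ker}A)$ and $B_2(\operatorname{Ker}A\cap\operatorname{Ker}B_1)$ are closed. They showed that this does not ensure wellposedness, and they gave separate sufficient conditions for wellposedness and for illposedness. Existence theorems under assumptions of compactness type are in [2], and a solvability criterion for one, possibly nonconvex, quadratic constraint is in [4].

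Generic wellposedness is known for semialgebraic convex programs [1], and for quadratic programs under perturbations that are allowed to change kernels and ranges [5]. In our setting a generic problem may have no solution at all.

For $S\subseteq M$ put $B_Su=(B_ju)_{j\in S}$ and $T_Su=(Au,B_Su)$. We prove the following, for every $m$ and with no further assumption on the operators.

- **Generic data** (Theorems 1 and 3). Let $I$ be the set of constraints with positive Lagrange multipliers. A solution exists if and only if $T_I$ has closed range. The problem is wellposed if and only if, in addition, the other constraints satisfy condition (G) of Section 4. In that case $J$ grows quadratically and all nearby problems are wellposed.
- **All data** (Theorems 2 and 4). The ranges of the adjoint operators determine a family of *linked* subsets of $M$, which has a largest member $K$. The problem is solvable for all data if and only if $T_K$ has closed range. It is wellposed for all data if and only if $T_S$ has closed range for every linked $S$ and $\operatorname{Ker}T_K+\operatorname{Ker}B_{M\setminus K}=H$.

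Two restrictions should be kept in mind. "All data" includes all weights, and not only all radii. For individual problems with exceptional data we claim no criterion, and Example 2 shows that our conditions are not necessary there.

## 2. AUXILIARY RESULTS

We write $R(T)$ for the range of an operator $T$, and $N_S=\operatorname{Ker}T_S$. In particular, $T_\varnothing=A$ and $\operatorname{Ker}B_\varnothing=H$. The distance from $u$ to a set $X$ is $d(u,X)$, with $d(u,\varnothing)=\infty$. The letter $C$ stands for constants that may depend on the operators and the data.

An operator is *normally solvable* if its range is closed. In that case $R(T^*)=(\operatorname{Ker}T)^\perp$, and every $z\in R(T)$ has a preimage of norm at most $C\|z\|$. Otherwise there are unit vectors $p_n\perp\operatorname{Ker}T$ with $Tp_n\to0$.

The *$S$-problem* is problem (1) with only the constraints $j\in S$ retained. Its infimum is $V_S=V_S(\theta)$, so $J_*=V_M$. A *multiplier* of the $S$-problem is a vector $\lambda\ge0$, vanishing outside $S$, such that

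$$J(u)+\sum_j\lambda_j(|B_ju|_j^2-1)\ge V_S\quad\text{for all }u\in H.$$

Since $u=0$ satisfies all constraints strictly, a multiplier exists whether or not the infimum is attained [9, Section 8.3].

**Lemma 1.** *(i) Let $\lambda$ be a multiplier of problem (1) with support $I$. Then $V_I=J_*$, and there is $x=(x_0,(x_j)_{j\in I})\in\overline{R(T_I)}$ such that*

$$|x_j|_j=1\ \ (j\in I),\qquad A^*(x_0-f)+\sum_{j\in I}\lambda_jB_j^*W_jx_j=0. \tag{3}$$

*Moreover, $T_Iu_n\to x$ for every minimizing sequence $(u_n)$.*

*(ii) Let $I\subseteq M$, $x\in\overline{R(T_I)}$ and positive numbers $\lambda_j$ satisfy (3). Then $V_I=\|x_0-f\|^2$, and every $u$ feasible for the $I$-problem satisfies*

$$J(u)-V_I\ge\|Au-x_0\|^2+\sum_{j\in I}\lambda_j|B_ju-x_j|_j^2. \tag{4}$$

**Proof:** On $\overline{R(T_I)}$ put $\ell(z)=\|z_0-f\|^2+\sum_{j\in I}\lambda_j(|z_j|_j^2-1)$. The second equation in (3) says that $x$ minimizes $\ell$, and it implies

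$$\ell(z)=\ell(x)+\|z_0-x_0\|^2+\sum_{j\in I}\lambda_j|z_j-x_j|_j^2.$$

Also, $\ell(T_Iu)\le J(u)$ whenever $u$ is feasible for the $I$-problem.

For (i), let $x$ be the minimizer of $\ell$. Then $J_*\le\ell(x)\le V_I\le J_*$. Along a minimizing sequence, $\ell(x)\le\ell(T_Iu_n)\le J(u_n)\to\ell(x)$. Hence $T_Iu_n\to x$ and $|B_ju_n|_j\to1$ for $j\in I$.

For (ii), we have $\ell(x)=\|x_0-f\|^2$, so it remains to show $V_I\le\ell(x)$. Take $u_n$ with $T_Iu_n\to x$, and multiply these vectors by scalars tending to $1$ so that they become feasible. ♦

For $S\subseteq M$ and $k=1,2,\dots$ we introduce the sets

$$\mathcal C_S=\{\theta:\ V_S=J_*\},$$

$$\mathcal E_{S,k}=\{\theta:\ \text{the }S\text{-problem has a solution of norm at most }k\},$$

$$\mathcal D_k=\{\theta:\ d(u,U_*)\le k\text{ whenever }u\in U\text{ and }J(u)<J_*+1/k\}.$$

**Lemma 2.** *All these sets are closed in $\Theta$.*

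**Proof:** Let $\theta_n\to\theta$. There are numbers $0<\alpha_n\le1$, $\alpha_n\to1$, such that multiplication by $\alpha_n$ maps each ellipsoid for $\theta$ into the corresponding ellipsoid for $\theta_n$, and conversely. The inequality

$$\|\alpha_nAu-f_n\|\le\|Au-f\|+\|\alpha_nf-f_n\|,$$

and the same inequality with $f$ and $f_n$ interchanged, give $V_S(\theta_n)\to V_S(\theta)$. Thus $\mathcal C_S$ is closed.

By weak lower semicontinuity, a weak limit of solutions of the $S$-problems for $\theta_n$ solves the $S$-problem for $\theta$. Thus $\mathcal E_{S,k}$ is closed.

Finally, let $\theta_n\in\mathcal D_k$, and let $u\in U$ satisfy $J(u)<J_*+1/k$ for the data $\theta$. For large $n$ the problem with data $\theta_n$ has a solution within distance $k$ of $\alpha_nu$. A weak cluster point of these solutions shows that $d(u,U_*)\le k$. ♦

**Definition.** *The data $\theta$ are* regular *if they lie on the boundary of none of the sets $\mathcal C_S$. They are* generic *if they lie on the boundary of none of the sets $\mathcal C_S$, $\mathcal E_{S,k}$, $\mathcal D_k$.*

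The boundary of a closed set is nowhere dense. Hence the regular data form an open dense set, and the nongeneric data form a set of the first category. By Baire's theorem the generic data are dense.

**Lemma 3.** *For regular data, all multipliers of problem (1) have the same support $I=I(\theta)$. This set is locally constant in $\theta$, and there is a minimizing sequence with $\sup_n|B_ju_n|_j<1$ for all $j\notin I$.*

**Proof:** Let $I$ be the support of some multiplier. Then $\theta\in\mathcal C_I$, so $\theta$ is an interior point of $\mathcal C_I$. Replace $W_j$ by $(1+\varepsilon)W_j$ for $j\notin I$. This does not change $V_I$, and therefore for small $\varepsilon>0$ it does not change $J_*$. A minimizing sequence of the new problem has the required property.

By Lemma 1(i), the support of every other multiplier is contained in $I$. By symmetry the supports coincide.

If $\theta\in\mathcal C_S$, then a multiplier of the $S$-problem is a multiplier of (1), so $I\subseteq S$. Thus $I$ is the smallest $S$ with $\theta\in\mathcal C_S$. Membership in the finitely many sets $\mathcal C_S$ does not change near regular data. ♦

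The next lemma tilts an ellipsoid at a prescribed point. It is important that $\delta$ does not depend on that point.

**Lemma 4.** *Given a weight $W_j$ and $\varepsilon>0$, there is $\delta>0$ with the following property. If $\big||b|_j-1\big|<\delta$ and $\|\omega-W_jb\|<\delta$, then $\langle\omega,b\rangle>0$ and there is a weight $W_j'$ such that*

$$\|W_j'-W_j\|<\varepsilon,\qquad W_j'b=\omega/\langle\omega,b\rangle.$$

*In the new norm, $b$ is a unit vector and $\langle\omega,y\rangle\le\langle\omega,b\rangle$ for all $y$ in the unit ball.*

**Proof:** As $\delta\to0$, we have, uniformly in $b$ and $\omega$, that $\langle\omega,b\rangle\to1$ and $r=\omega/\langle\omega,b\rangle-W_jb\to0$, while $\|b\|$ stays away from zero. Take Powell's symmetric update

$$W_j'y=W_jy+\frac{\langle b,y\rangle r+\langle r,y\rangle b}{\|b\|^2}-\frac{\langle r,b\rangle\langle b,y\rangle}{\|b\|^4}\,b.$$

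It satisfies $W_j'b=W_jb+r$ and $\|W_j'-W_j\|\le3\|r\|/\|b\|$. The last assertion is the Cauchy–Schwarz inequality. ♦

**Lemma 5.** *Let $N$ be a closed subspace of $H$, let $e\notin N+\operatorname{Ker}B_S$, and let $\rho>0$. There is $\eta=(\eta_j)_{j\in S}$ such that*

$$\langle\eta,B_Se\rangle=1,\qquad|\langle\eta,B_Sh\rangle|\le\|h\|/\rho\quad(h\in N).$$

**Proof:** The image under $B_S$ of the ball of radius $\rho$ in $N$ is convex, symmetric and weakly compact. It does not contain $B_Se$, so it can be strictly separated from this point. ♦

We next determine which sets can be supports of multipliers. Note that

$$R(B_S^*)=\sum_{j\in S}R(B_j^*),\qquad R(T_S^*)=R(A^*)+R(B_S^*),$$

where no closures are taken.

**Definition.** *A set $S\subseteq M$ is* linked *if $R(T_{S'}^*)\cap R(B_{S\setminus S'}^*)\ne\{0\}$ for every proper subset $S'$ of $S$. A vector $u\in H$* supports *$S$ if there are $\varphi_j\in R(B_j^*)$ such that*

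$$\langle\varphi_j,u\rangle>0\ \ (j\in S),\qquad\sum_{j\in S}\varphi_j\in R(A^*).$$

The empty set is linked, and every vector supports it. The set $\{1\}$ is linked when $R(A^*)\cap R(B_1^*)\ne\{0\}$. The set $\{1,2\}$ is linked when each of $R(A^*)$, $R(B_1^*)$, $R(B_2^*)$ meets the sum of the other two nontrivially. The notion is modelled on connectedness of a matroid.

**Lemma 6.** *(i) Let $u$ support $S$, and let $Q\cap S=\varnothing$. If there are $\psi_j\in R(B_j^*)$, $j\in Q$, with $\langle\psi_j,u\rangle>0$ and $\sum_{j\in Q}\psi_j\in R(T_S^*)$, then $u$ supports $S\cup Q$.*

*(ii) A set is linked if and only if some vector supports it.*

*(iii) There is a largest linked set $K$. With $L=M\setminus K$ we have*

$$\overline{R(T_M)}=\overline{R(T_K)}\times\overline{R(B_L)}. \tag{5}$$

**Proof:** (i) Write $\sum_{j\in Q}\psi_j=A^*a+\sum_{j\in S}\chi_j$ with $\chi_j\in R(B_j^*)$. For small $\varepsilon>0$ use the vectors $\varphi_j-\varepsilon\chi_j$, $j\in S$, and $\varepsilon\psi_j$, $j\in Q$.

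(ii) If $u$ supports $S$ and $S'\subsetneq S$, then $\sum_{j\in S\setminus S'}\varphi_j$ is a nonzero element of both ranges in the definition. The converse follows by induction, starting from the empty set, from the next claim.

*If $S'\subseteq S$ is supported and $R(T_{S'}^*)\cap R(B_{S\setminus S'}^*)\ne\{0\}$, then some subset of $S$ strictly containing $S'$ is supported.*

Choose a nonzero $\psi=\sum_{j\in Q}\psi_j\in R(T_{S'}^*)$, with $\psi_j\in R(B_j^*)$ and with $Q\subseteq S\setminus S'$ of the least possible size. The vectors $\psi_j$ are linearly independent, because a relation between them would shorten the sum. Their span meets $R(T_{S'}^*)$ only in $\mathbb R\psi$. Indeed, from any other common element we could subtract a multiple of $\psi$ and obtain a shorter nonzero sum.

Let $u$ support $S'$ with vectors $\varphi_j$. After a small change of $u$, and a change of sign of all $\psi_j$ if necessary, we have $\langle\psi,u\rangle>0$.

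The span of $\psi$ and the $\varphi_j$ lies in $R(T_{S'}^*)$. Hence the functional $\langle\cdot,u\rangle$ on this span is compatible with the assignment $\psi_j\mapsto\langle\psi,u\rangle/|Q|$, $j\in Q$. A vector representing both functionals supports $S'$, and by (i) it supports $S'\cup Q$.

(iii) Let $S_1$ and $S_2$ be linked. A proper subset $S'$ of their union omits an element of one of them, say of $S_1$. The definition applied to $S'\cap S_1\subsetneq S_1$ gives the required nonzero element. So the union is linked, and $K$ exists.

By the claim, $R(T_K^*)\cap R(B_L^*)=\{0\}$. Therefore $\operatorname{Ker}T_M^*=\operatorname{Ker}T_K^*\times\operatorname{Ker}B_L^*$, and (5) follows by taking orthogonal complements. ♦

**Lemma 7.** *For every linked set $S$ there are data and a solution $u_*$ of (1) such that $|B_ju_*|_j<1$ for $j\notin S$, and (3) holds with $I=S$, $x=T_Su_*$ and positive $\lambda_j$. In particular, $U_*\subseteq u_*+N_S$.*

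**Proof:** Let $u_*$ support $S$, with $\varphi_j=B_j^*y_j$ and $\sum\varphi_j=A^*y_0$. For $j\in S$ put $\lambda_j=\langle y_j,B_ju_*\rangle$ and

$$W_jy=\lambda_j^{-2}\langle y_j,y\rangle y_j+P_jy,$$

where $P_j$ is the orthogonal projection onto $(B_ju_*)^\perp$. This operator is positive and injective, and it differs from the identity by an operator of finite rank. So it is a weight, and $\lambda_jW_jB_ju_*=y_j$.

Put $f=Au_*+y_0$ and take the remaining weights small. Then (3) holds, and the rest follows from Lemma 1(ii). ♦

## 3. EXISTENCE OF SOLUTION

The necessity of our conditions rests on the fact that a small change of data can move the point $x$ in any direction.

**Lemma 8.** *Suppose that $I$, $x\in\overline{R(T_I)}$ and positive $\lambda_j$ satisfy (3) for the data $\theta$. If the $I$-problem is solvable for all data near $\theta$, then $T_I$ is normally solvable.*

**Proof:** Let $x'\in\overline{R(T_I)}$ be close to $x$. For $j\in I$ obtain $W_j'$ from Lemma 4, with $b=x_j'$ and $\omega=W_jx_j$. Put

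$$f'=f+x_0'-x_0,\qquad\lambda_j'=\lambda_j\langle W_jx_j,x_j'\rangle.$$

The new data are close to $\theta$. Since $\lambda_j'W_j'x_j'=\lambda_jW_jx_j$, relations (3) hold for them with $x'$ and $\lambda'$. By (4), a solution $u$ of the new $I$-problem satisfies $T_Iu=x'$. The subspace $R(T_I)$ thus contains a nonempty relatively open subset of its closure, so it is closed. ♦

**Theorem 1.** *Let the data be regular, and let $I=I(\theta)$.*

*(i) If $T_I$ is normally solvable, then problem (1) has a solution $u_*$ such that*

$$U_*=(u_*+N_I)\cap U,\qquad|B_ju_*|_j<1\quad(j\notin I). \tag{6}$$

*(ii) If the data are generic, then problem (1) has a solution if and only if $T_I$ is normally solvable.*

**Proof:** (i) Take the sequence $(u_n)$ from Lemma 3. Since $T_Iu_n\to x$ and $R(T_I)$ is closed, there are $e_n\to0$ with $T_I(u_n-e_n)=x$. For large $n$ the point $u_*=u_n-e_n$ is feasible and satisfies the constraints $j\notin I$ strictly. Lemma 1 shows that it is a solution and gives (6).

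(ii) Since $V_I=J_*$, a solution of (1) solves the $I$-problem. Hence $\theta\in\mathcal E_{I,k}$ for some $k$. Being generic, $\theta$ is an interior point of this set, and Lemma 8 applies. ♦

**Theorem 2.** *Problem (1) has a solution for all data if and only if $T_K$ is normally solvable, where $K$ is the largest linked set.*

**Proof:** By (5), for every $u\in H$ there are $u_n$ with $T_Ku_n\to T_Ku$ and $B_Lu_n\to0$. If $u$ is feasible for the $K$-problem, these vectors belong to $U$ after multiplication by scalars tending to $1$. Hence $V_K=J_*$ for all data.

If (1) is always solvable, then so is the $K$-problem. Lemmas 7 and 8 show that $T_K$ is normally solvable.

Conversely, let $T_K$ be normally solvable. The projection of a minimizing sequence of the $K$-problem onto $N_K^\perp$ is a bounded minimizing sequence. So the $K$-problem has a solution $\bar u$.

By normal solvability, the error in the first factor of any approximation given by (5) can be removed by a small correction. Therefore

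$$B_L(u+N_K)\ \text{ is dense in }\ \overline{R(B_L)}\quad\text{for every }u\in H. \tag{7}$$

In particular, $\bar u+N_K$ contains a point of $U$, and this point solves (1). ♦

## 4. WELLPOSEDNESS

**Definition.** [3], [6] *Problem (1) is* wellposed *in the sense of Tikhonov if $U_*\ne\varnothing$ and $d(u_n,U_*)\to0$ whenever $u_n\in U$ and $J(u_n)\to J_*$. Otherwise it is* illposed.

When $T_I$ is normally solvable, inequality (4) brings minimizing sequences close to the plane $u_*+N_I$. The difficulty is that $U_*$ may be unbounded. A constraint that is inactive at $u_*$ may then meet this plane, far away, at an arbitrarily small angle.

Given $I$, we call a set $S\subseteq M\setminus I$ *free* if

$$N_I+\operatorname{Ker}B_S=H,$$

that is, if $B_S(N_I)=R(B_S)$. The empty set is free, and subsets of free sets are free. Our condition is the following.

**(G)** *There is $c>0$ such that for every $p\in U_*$ one can find $q\in U_*$, with $\|q-p\|\le1$, for which the set $\{j\notin I:\ |B_jq|_j>1-c\}$ is free.*

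**Lemma 9.** *Let $T_I$ be normally solvable, and let (6) hold for a solution $u_*$.*

*(i) If (G) holds, then $d(u,U_*)\le C\|T_I(u-u_*)\|$ for all $u\in U$.*

*(ii) If there is $Q\supseteq I$ such that $T_Q$ is normally solvable and $N_Q+\operatorname{Ker}B_{M\setminus Q}=H$, then (G) holds.*

**Proof:** (i) Let $p$ be the projection of $u$ onto $U_*$. Let $q$ and the free set $S$ be given by (G). The operator $T_I$ maps $\operatorname{Ker}B_S$ onto the closed space $R(T_I)$. So there is $e\in\operatorname{Ker}B_S$ with

$$T_Ie=T_I(u-u_*),\qquad\|e\|\le C\|T_I(u-u_*)\|.$$

One constant serves for all free sets, since there are finitely many of them.

Choose $\beta$ such that $|B_jh|_j\le\beta\|h\|$ for all $j$ and $h$. For small $s>0$ put

$$t=s\beta\|e\|/c,\qquad v=(1-s-t)p+s(u-e)+tq.$$

Then $T_Iv=T_Iu_*$. The constraints $j\in S$ hold at $v$ by convexity. For $j\notin I\cup S$ we have $|B_jv|_j\le1+s\beta\|e\|-tc=1$. Hence $v\in U_*$, and so $\langle u-p,v-p\rangle\le0$. Dividing by $s$, we get

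$$\|u-p\|^2\le(1+\beta/c)\,\|e\|\,\|u-p\|.$$

(ii) The set $T_Q(U_*)$ is bounded. So there is $C\ge1$ such that for each $p\in U_*$ some $e\in\operatorname{Ker}B_{M\setminus Q}$ satisfies $T_Qe=T_Q(u_*-p)$ and $\|e\|\le C$.

The point $q=p+e/C$ is a solution. For $j\in Q\setminus I$ it satisfies $|B_jq|_j\le1-(1-|B_ju_*|_j)/C$. The remaining set $M\setminus Q$ is free, because $N_Q\subseteq N_I$. ♦

The converse is the main step of the paper.

**Lemma 10.** *Let $\theta$ be regular, $I=I(\theta)$, and let $T_I$ be normally solvable. If $\theta$ is an interior point of some $\mathcal D_k$, then (G) holds.*

**Proof:** Take $u_*$ as in (6). Write $N=N_I$, and let $P$ be the orthogonal projection onto $N$. Suppose that (G) fails, and let $p_n\in U_*$ violate it with $c=1/n$.

(a) *We find a set which is not free and whose multipliers tend to infinity.* Put

$$X_n=\{q\in U_*:\ \|q-p_n\|\le1\},\qquad s_{jn}=\sup_{q\in X_n}\,(1-|B_jq|_j).$$

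Passing to a subsequence, assume that $s_{jn}\to s_j$ for every $j$. Let $S=\{j\notin I:\ s_j=0\}$.

For each $j\notin I\cup S$ choose a point of $X_n$ at which $|B_j\cdot|_j\le1-s_j/2$. Let $q_n$ be the midpoint of $p_n$ and the mean of these points, with $q_n=p_n$ if there are no such $j$. For some $c>0$ and all large $n$,

$$q_n\in U_*,\qquad\|q_n-p_n\|\le1/2,\qquad|B_jq_n|_j\le1-2c\quad(j\notin I\cup S).$$

By the choice of $p_n$, the set $S$ has a subset which is not free. So $S$ is not free.

Put $\sigma_n=\max_{j\in S}s_{jn}$, and choose $\kappa_n\to\infty$ with $\kappa_n\sigma_n\to0$. Let $v_n$ minimize

$$\|v-q_n\|^2+\kappa_n\sum_{j\in S}|B_jv|_j^2$$

on $X_n$. Comparison with $v=q_n$ gives $\|v_n-q_n\|^2\le2m\kappa_n\sigma_n\to0$. So for large $n$,

$$\|v_n-p_n\|<1,\qquad|B_jv_n|_j\le1-c\quad(j\notin I\cup S).$$

By convexity, $v_n$ is also the minimizer on the plane $u_*+N$ under the constraints $j\in S$ alone. The point $u_*$ satisfies these constraints strictly. The Kuhn–Tucker conditions therefore give numbers $\mu_{jn}\ge\kappa_n$, equal to $\kappa_n$ when $|B_jv_n|_j<1$, such that the vector

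$$\psi_n=\sum_{j\in S}\mu_{jn}B_j^*W_jB_jv_n$$

satisfies $P\psi_n=q_n-v_n$. Consequently,

$$\nu_n:=P\psi_n\to0,\qquad\sum_{j\in S}\mu_{jn}(1-|B_jv_n|_j^2)\le2m\kappa_n\sigma_n\to0. \tag{8}$$

(b) *We show that $\liminf\langle\psi_n,u_*\rangle\ge0$.* Let $U_0=U\cap N$, and let $\gamma$ and $\gamma_0$ be the support functions of $U_*$ and $U_0$. Since $|\langle\psi_n,u\rangle|\le\sum_j\mu_{jn}$ on $U$, both functions are finite at $\pm\nu_n$, and

$$\gamma_0(-\nu_n)=\gamma_0(\nu_n)\le\sum_{j\in S}\mu_{jn}.$$

Fix $t_0\in(0,1)$ with $J((1-t_0)u_*)<J_*+1/k$. Every point of $(1-t_0)U_*+t_0U_0$ is feasible and has this value of $J$. So it lies within distance $k$ of $U_*$, which gives

$$\gamma_0(-\nu_n)\le\gamma(-\nu_n)+k\|\nu_n\|/t_0.$$

The symmetry of $U$ gives $\frac12(U_*-U_*)\subseteq U_0$, and hence $\gamma(\nu_n)+\gamma(-\nu_n)\le2\gamma_0(\nu_n)$. Combining these inequalities,

$$\langle\nu_n,v_n\rangle\le\gamma(\nu_n)\le\sum_{j\in S}\mu_{jn}+k\|\nu_n\|/t_0.$$

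As $v_n-u_*\in N$, we have

$$\langle\psi_n,u_*\rangle=\sum_{j\in S}\mu_{jn}|B_jv_n|_j^2-\langle\nu_n,v_n\rangle+\langle\nu_n,u_*\rangle.$$

The assertion now follows from (8).

(c) *We choose a feasible direction.* The set $S$ is not free, and $U$ is a symmetric neighbourhood of zero. So there is $g\in U$ outside the subspace $N+\operatorname{Ker}B_S$. After passing to a subsequence and changing the sign of $g$ if necessary, $\langle\psi_n,g\rangle\le0$.

At least one of the vectors $-u_*$ and $g-u_*$ lies outside that subspace. Call it $e$. By (b),

$$e\notin N+\operatorname{Ker}B_S,\qquad u_*+e\in U,\qquad\limsup_{n\to\infty}\,\langle\psi_n,e\rangle\le0. \tag{9}$$

(d) *We tilt the ellipsoids.* Choose $\varepsilon>0$ such that changing the weights $W_j$, $j\in S$, by less than $\varepsilon$ keeps the data in $\mathcal D_k$ and keeps $u_*$ feasible. Such a change does not affect (3). By Lemma 1(ii), the new problem has the same infimum, and its solutions lie in $u_*+N$.

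Let $\delta$ be given by Lemma 4 for this $\varepsilon$ and all $j\in S$. Fix $t\in(0,1)$ so small that $J(u_*+te)<J_*+1/k$, $t\|e\|\le1$, and, for all $j$,

$$t|B_je|_j<\min(c,\delta/2),\qquad t\|W_jB_je\|<\delta/2.$$

Take $\eta$ from Lemma 5 with $\rho=2(k+1)/t$, and put

$$u_n=v_n+te,\qquad\omega_{jn}=W_jB_jv_n-\eta_j/\mu_{jn}\quad(j\in S).$$

Since $\mu_{jn}\to\infty$ and $|B_jv_n|_j\to1$, Lemma 4 applies for large $n$ to $b=B_ju_n$ and $\omega=\omega_{jn}$. Let $\theta_n$ be the resulting data.

The point $u_n$ is feasible for $\theta_n$. For $j\in S$ this holds by construction. For $j\in I$ it follows from $B_ju_n=B_j(u_*+te)$ and (9). For the other $j$ it follows from the choice of $t$.

Also $J(u_n)=J(u_*+te)<J_*+1/k$. Since $\theta_n\in\mathcal D_k$, the problem with data $\theta_n$ has a solution $w_n$ with $\|u_n-w_n\|\le k$. Put $h_n=v_n-w_n$. Then $h_n\in N$ and $\|h_n\|\le k+1$.

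By the last assertion of Lemma 4,

$$0\le\sum_{j\in S}\mu_{jn}\langle\omega_{jn},B_j(u_n-w_n)\rangle=\langle\psi_n-B_S^*\eta,\ h_n+te\rangle\le\Big(\|\nu_n\|+\frac1\rho\Big)(k+1)+t\langle\psi_n,e\rangle-t.$$

By (8) and (9), the upper limit of the right-hand side is at most $-t/2$. This is a contradiction. ♦

**Theorem 3.** *Let the data $\theta$ be generic, and let $I=I(\theta)$. The following statements are equivalent:*

*(i) problem (1) is wellposed;*

*(ii) $T_I$ is normally solvable and (G) holds;*

*(iii) $U_*\ne\varnothing$ and $d(u,U_*)^2\le C\,(J(u)-J_*)$ for all $u\in U$;*

*(iv) $U_*\ne\varnothing$ and no minimizing sequence has $d(u_n,U_*)\to\infty$;*

*(v) problem (1) is wellposed for all data near $\theta$.*

*The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (i) hold for all regular data.*

**Proof:** For regular data, (ii) implies (iii) by Theorem 1(i), Lemma 9(i) and (4). The implications (iii) $\Rightarrow$ (i) $\Rightarrow$ (iv) and (v) $\Rightarrow$ (i) are immediate.

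Assume (iv). By Theorem 1(ii), $T_I$ is normally solvable. Moreover $\theta\in\mathcal D_k$ for some $k$, since otherwise we could choose a minimizing sequence with $d(u_k,U_*)>k$.

As $\theta$ is generic, it has an open neighbourhood contained in $\mathcal D_k$. By Lemma 3 we may assume that this neighbourhood consists of regular data with the same set $I$. By Lemma 10, statement (ii) holds at each of its points. This proves both (ii) and (v). ♦

**Corollary.** *If $T_M$ is normally solvable, then for generic data problem (1) is wellposed and has the quadratic growth (iii).*

**Proof:** The projection of a minimizing sequence onto $N_M^\perp$ is bounded, so a solution exists. Apply Theorem 1, Lemma 9(ii) with $Q=M$, and Theorem 3. ♦

The three closedness assumptions of [6] imply that $T_M$ is normally solvable. Under them, illposedness can therefore occur only for exceptional data. The next theorem says when it does not occur at all.

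**Theorem 4.** *Problem (1) is wellposed for all data if and only if*

*(i) $T_S$ is normally solvable for every linked set $S$, and*

*(ii) $N_K+\operatorname{Ker}B_L=H$, where $K$ is the largest linked set and $L=M\setminus K$.*

*In this case, for every choice of data there is $C$ such that*

$$d(u,U_*)\le C\,(J(u)-J_*)^{1/2^{m+1}}\qquad(u\in U,\ J(u)\le J_*+1). \tag{10}$$

**Proof:** (a) *Necessity of (i).* We use the argument of [6, Theorems 4 and 5]. Let $S$ be linked, and take the data and the solution $u_*$ from Lemma 7. If $T_S$ is not normally solvable, choose unit vectors $p_n\perp N_S$ with $T_Sp_n\to0$.

For small $\varepsilon>0$ and suitable $\alpha_n\to1$, the points $\alpha_n(u_*+\varepsilon p_n)$ form a minimizing sequence. Their distance from $u_*+N_S\supseteq U_*$ tends to $\varepsilon$, so the problem is illposed.

(b) *Necessity of (ii).* Suppose that (i) holds and (ii) fails. Take the data from Lemma 7 for $S=K$, and choose $g\in U$ outside $N_K+\operatorname{Ker}B_L$. One of the vectors $-u_*$, $g-u_*$ lies outside this subspace. Call it $e$, so that $u_*+e\in U$.

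For $t\in(0,1)$ take $\eta$ from Lemma 5 with $N=N_K$, $S=L$ and $\rho=t^{-2}$. Put

$$\sigma=\inf\{\langle\eta,z\rangle:\ z\in\overline{R(B_L)},\ |z_j|_j<1\ (j\in L)\}.$$

By (7) there is $w_t\in(u_*+te+N_K)\cap U$ with $\langle\eta,B_Lw_t\rangle<\sigma+t/2$. For $p\in U_*$ we have $\langle\eta,B_Lp\rangle\ge\sigma$ and $w_t-p=te+h$ with $h\in N_K$. Hence

$$t/2>\langle\eta,B_L(te+h)\rangle\ge t-t^2\|h\|,$$

so $\|h\|>1/(2t)$. As $t\to0$, we get $J(w_t)\to J_*$ and $d(w_t,U_*)\to\infty$.

(c) *Sufficiency.* Fix any data. By Theorem 2, $U_*\ne\varnothing$. Let $I$ now denote the set of constraints that are active at every solution. Averaging finitely many solutions, we obtain a solution $u_*$ at which all other constraints are inactive. Put $\xi_j=B_j^*W_jB_ju_*$, so that $\langle\xi_j,u_*\rangle=1$ for $j\in I$.

In the spirit of [11], we construct sets $I_0\subsetneq I_1\subsetneq\dots\subseteq I$, each supported by $u_*$, such that

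$$\|T_{I_i}(u-u_*)\|\le C\,(J(u)-J_*)^{1/2^{i+1}}\qquad(u\in U,\ J(u)\le J_*+1). \tag{11}$$

By Lemma 1, the support of a multiplier can be taken as $I_0$.

Suppose that $I_i\ne I$. No $h\in N_{I_i}$ satisfies $\langle\xi_j,h\rangle<0$ for all $j\in I\setminus I_i$. Otherwise $u_*+th$, for small $t>0$, would be a solution at which these constraints are inactive. By Gordan's alternative there are $\mu_j\ge0$, not all zero, with

$$\psi=\sum_{j\in I\setminus I_i}\mu_j\xi_j\in N_{I_i}^\perp.$$

The set $I_i$ is linked, so (i) gives $\psi\in R(T_{I_i}^*)$. By Lemma 6(i), $u_*$ supports $I_{i+1}=I_i\cup\{j:\mu_j>0\}$. Expanding the inequalities $|B_ju|_j^2\le|B_ju_*|_j^2$, we find for $u\in U$ that

$$\sum_j\mu_j|B_j(u-u_*)|_j^2\le-2\langle\psi,u-u_*\rangle\le C\|T_{I_i}(u-u_*)\|.$$

This proves (11) for $i+1$.

After at most $m$ steps we reach $I$. So $I$ is linked, $I\subseteq K$, and $T_I$ is normally solvable. By (11), relation (6) holds. Lemma 9(ii) with $Q=K$ gives (G), and then Lemma 9(i) and (11) give (10). ♦

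The exponent in (10) cannot be increased, as a centred form of the usual chain example (cf. [11]) shows. In $\mathbb R^{m+1}$, minimize $(a_0-1)^2$ subject to

$$a_0^2+a_1^2\le1,\qquad(a_0-a_{j-1})^2+a_j^2\le1\quad(2\le j\le m).$$

The only solution is $(1,0,\dots,0)$. For small $t>0$, the point with $a_0=1-t$ and $a_j=t^{1/2^j}$, $j\ge1$, is feasible. It has $J=t^2$ and lies at distance at least $t^{1/2^m}$ from the solution.

**Example 1.** Consider system (2) with constant matrices $E$ and $D\ne0$, and with controls in $L_2$. Put $Au=y(1)$, $B_1u=u$ and $B_2u=y(\cdot)\in L_2$. By the Corollary, the problem is wellposed for generic data. *It is wellposed for all data if and only if $E(R(D))\subseteq R(D)$.*

Indeed, here $K=\{1,2\}$. All operators $T_S$ are normally solvable except $T_{\{2\}}$, which is compact and of infinite rank. So the condition of Theorem 4 is $R(A^*)\cap R(B_2^*)=\{0\}$.

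If $R(D)$ is invariant under $E$, the trajectories are all $H^1$ paths in $R(D)$ starting at zero. No nonzero functional of the form $\langle a,y(1)\rangle$ on these paths is $L_2$-continuous, so the condition holds.

Otherwise the reachable subspace $R(A)$ strictly contains $R(D)$. Take $a\perp R(D)$ with $A^*a\ne0$. Then $\langle a,y(1)\rangle=\int_0^1\langle E^*a,y(\tau)\rangle\,d\tau$, so $A^*a\in R(B_2^*)$ and the condition fails. ♦

**Example 2.** In Theorem 1(ii) and in the equivalence of Theorem 3, "generic" cannot be replaced by "regular". On $H^1(0,1)\times\mathbb R$ let $A(v,z)=z$, with the single constraint $\|v\|_{L_2}^2+z^2\le1$. The data are regular for $f=2$ and for $f=0$.

For $f=2$ we have $I=\{1\}$. The point $(0,1)$ is a solution, although $T_I$ is not normally solvable.

For $f=0$ we have $I=\varnothing$ and $d((v,z),U_*)=|z|$ on $U$, so the problem is wellposed. The set $\{1\}$ is not free. For $v_n(\tau)=\sqrt2\sin\pi n\tau$ we have $\liminf\|v_n+h_n\|_{L_2}\ge1$ whenever $(h_n)$ is bounded in $H^1$. Hence (G) fails. ♦

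Unlike our other conditions, (G) refers to the shape of $U_*$. The last example explains why. The *double* of problem (1) is the problem on $H\oplus H$ with operators $A\oplus A$ and $B_j\oplus B_j$, weights $W_j\oplus W_j$, and right-hand side $\hat f=(f,f)$. Closedness of ranges, inclusions between ranges and kernels, and operator inequalities are all unchanged by doubling.

**Example 3.** *For five ellipsoids there are operators and a nonempty open set of data for which problem (1) is wellposed and its double is illposed.*

Let $H=H^1(0,1)\times\mathbb R^2$, $A(v,z)=z$ and $\Gamma v=(v(0),v(1))$. Let $a_2,a_3,a_4$ be unit vectors in the plane at mutual angles $2\pi/3$. Consider all data sufficiently close to those given by $f=0$ and the constraints

$$\|v\|_{L_2}\le1,\qquad|\langle a_j,\Gamma v\rangle|\le1\ \ (j=2,3,4),\qquad\|\Gamma v+z\|^2\le3/2.$$

Before perturbation, the three middle constraints force $\|\Gamma v\|^2\le4/3$. So, for all nearby data, $(v,z)\in U$ implies $(v,f)\in U$. Hence $d(u,U_*)^2=J(u)$ on $U$, and the problem is wellposed.

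In the double we again have $J_*=0$. Let $\zeta=((1,0),(0,1))$. For the unperturbed weights, the boundary value $\zeta$ makes the three middle constraints equalities, and $\|\zeta\|^2=2$. So there is $s$ close to $\sqrt3/2$ with $|s\zeta+\hat f|_5=1$. For small $t>0$, the vector $(s+t)\zeta$ satisfies the middle constraints, while

$$|(s+t)\zeta+\hat f|_5>1. \tag{12}$$

Choose pairs of functions $v_n$ with $\Gamma v_n=(s+t)\zeta$ and $|v_n|_1=1$ that tend weakly to zero in $L_2$. A shrinking boundary layer plus a suitable multiple of $\sin\pi n\tau$ will do. The points $u_n=(v_n,\hat f-t\zeta)$ are feasible, and $J(u_n)=2t^2$.

Suppose that along a subsequence there are solutions $(v_n+h_n,\hat f)$ with $(h_n)$ bounded in $H^1$. We may assume that $h_n\to h$ uniformly. Then

$$1\ge|v_n+h_n|_1^2\to1+|h|_1^2,$$

so $h=0$. Hence $\Gamma(v_n+h_n)\to(s+t)\zeta$, and by (12) the fifth constraint fails for large $n$. This contradiction shows that $d(u_n,U_*)\to\infty$. Since $t$ is arbitrarily small, the double is illposed. ♦
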